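# A nearly linear number of point relaxations suffices for uniformly convex difference problems with negative couplings

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [12] proved that relaxation converges for a convex function with positive definite Hessian and a bounded level set. The unknowns may be taken in any order that returns to each of them, and the relaxation parameter may vary within a certain range. The intended applications are nonlinear elliptic difference equations. We ask how much can be gained by choosing the order and the parameters well.

On a grid of $N=n^d$ points, the estimate in [12, Theorem 6.1] gives $O(Nn^2)$ point steps for a fixed reduction of the error. For the linear model problem, Young's overrelaxation [16] lowers the asymptotic count to $O(Nn)$. Varga [14] studied the effect of other cyclic orderings, and Ortega and Rockoff [11] carried asymptotic rates over to nonlinear problems. Adaptive parameters are considered in [8]. Accelerated coordinate methods [6], [10] attain the order $Nn$ globally by means of auxiliary sequences. Multilevel methods [1], [13] attain nearly linear order by correcting many unknowns at once.

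We show that **$N(\log n)^C$ point steps suffice, from any initial vector, when $d\ge2$**. Each step changes one unknown, and none increases the function. The problem must be uniformly elliptic, have the stencil described in Section 2, and have uniformly negative couplings between axis neighbors. The nonlinearity need not be small, and no third derivatives are used. The bound is optimal up to the logarithmic factor. We also prove that it fails for $d=1$, and that with the parameter range of [12] no ordering can improve on $Nn^2$ in the worst case.

Our ordering depends on the iterates, and $C$ depends on $d$ and the ellipticity constant. We count changes of unknowns, not the arithmetic spent in choosing them. The theorem thus concerns what point relaxation can achieve; it is not offered as a practical solver.

Almost all our steps are reflections, which leave the function unchanged. Such steps are familiar in lattice Monte Carlo methods [2], [4], and are a limiting case of the discrete gradient form of overrelaxation [7]. The main new fact is that reflections along a line of grid points can concentrate energy at one end, and can then use it to place an unknown at a prescribed value. A short line segment can therefore travel through the grid as a store of energy. It resembles Creutz's demon [3], except that it consists of the unknowns themselves. Reflecting only at residuals of one sign, as we do in Section 4, recalls the numbers game of Mozes [9].

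**2. Definitions.** Let $\Omega=\{1,\dots,n\}^d$ and $N=n^d$. Vectors $u\in\mathbb R^\Omega$ are extended by zero to $\mathbb Z^d$. Write $|u|$ for the Euclidean norm, $u_S$ for the subvector on a set $S$, and
$$\|u\|^2=(u,A_0u)=\sum_{\text{lattice edges }ij}(u_i-u_j)^2 .$$
Thus $A_0$ is the usual Dirichlet difference Laplacian. For a site $i$ put $\nu(i)=i_1+\dots+i_d$.

For $G\in C^2(\mathbb R^\Omega)$ let $r(u)=\operatorname{grad}G(u)$, and let $A(u)=(a_{ij}(u))$ be the Hessian. Given $\kappa\ge1$, we assume for all $u$ that
$$\kappa^{-1}A_0\le A(u)\le\kappa A_0,\tag{2.1}$$
$$a_{ij}(u)=0\quad\text{unless } |i-j|_\infty\le1\text{ and }|\nu(i)-\nu(j)|\le1,\tag{2.2}$$
$$a_{ij}(u)\le-\kappa^{-1}\quad\text{if $ij$ is a lattice edge}.\tag{2.3}$$
Then $G$ has a unique minimizer $u^*$. We write $E(u)=G(u)-G(u^*)$.

These conditions hold, with $\kappa$ independent of $n$, for
$$G(u)=\sum_{\text{edges }ij}f_{ij}(u_i-u_j)+\sum_i g_i(u_i),\tag{2.4}$$
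when the $f_{ij}''$ lie between any two fixed positive constants and $0\le g_i''\le\text{const}\cdot n^{-2}$. Sources and boundary data may be absorbed in these functions.

They also hold, after scaling, for the forward difference approximation of $\int F(x,\nabla u)\,dx$, provided $F_{pp}$ is bounded and uniformly positive definite and has uniformly positive row sums. In the plane the last condition is automatic if the ratio of the eigenvalue bounds is less than $3+2\sqrt2$.

The letters $C$, $c$ and $\theta$ denote positive constants depending only on $d$ and $\kappa$, with $\theta<1$. They may change from line to line.

**3. Relaxation process.** A point relaxation process is a sequence
$$u^{p+1}_i=u^p_i-\omega_p\,\frac{r_i(u^p)}{a_{ii}(u^p)}\quad(i=i_p),\qquad u^{p+1}_j=u^p_j\quad(j\ne i_p),\tag{3.1}$$
with $\omega_p>0$. It is *monotone* if $G(u^{p+1})\le G(u^p)$ for all $p$.

We use two kinds of step. A *minimization* at $i$ minimizes $G$ over $u_i$. A *reflection* at $i$ replaces $u_i$ by the other number that gives the same value of $G$; it does nothing if $r_i=0$. They have the form (3.1) with $\omega_p\in[\kappa^{-2},\kappa^2]$ and $\omega_p\in[2\kappa^{-2},2\kappa^2]$, respectively. For quadratic $G$ the parameters are $1$ and $2$.

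**Theorem 3.1.** *Let $d\ge2$ and $n\ge3$, and let $G$ satisfy (2.1)–(2.3). For every $u^0$ and $0<\varepsilon\le\frac12$ there is a monotone process (3.1), consisting of reflections and minimizations, such that*
$$E(u^T)\le\varepsilon E(u^0),\qquad T\le CN(\log n)^C\log(1/\varepsilon).$$
*The process depends on $G$ and $u^0$, while $C$ depends only on $d$ and $\kappa$.*

The proof occupies Sections 4–6.

**4. Basic lemmas.** Put $K=4d\kappa$. A *chain* is a function $H\in C^2(\mathbb R^m)$ whose Hessian is everywhere tridiagonal, has spectrum in $[K^{-1},K]$, and satisfies $H_{l,l+1}\le-K^{-1}$. In this section $r=\operatorname{grad}H$.

We obtain another chain by freezing the variables outside an interval, by reversing their order, or by replacing $x$ by $-x$. In particular, each statement below has a mirror image.

Let $\bar x$ be the minimizer of $H$, and let $\alpha$ be the distance from the initial point to $\bar x$. Reflections preserve $H$, so every point they reach satisfies
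$$\alpha/K\le|x-\bar x|\le K\alpha .\tag{4.1}$$
All residuals and net displacements are therefore at most $C\alpha$. The displacement $s$ of a reflection at $l$ has sign opposite to $r_l$, and
$$2|r_l|/K\le|s|\le2K|r_l|.$$

We record three standard facts. First, for any $x,x'$,
$$|x_l-x'_l|\le C\sum_k\theta^{|k-l|}\,|r_k(x)-r_k(x')| .\tag{4.2}$$
Indeed, $r(x)-r(x')=\bar A(x-x')$ for an averaged Hessian $\bar A$. The Neumann series in the tridiagonal matrix $I-\bar A/K$ shows that the entries of $\bar A^{-1}$ decay exponentially (cf. [5]).

Second, let $\bar x'$ minimize $H$ with its first coordinate frozen at $x_1$. Then
$$r_1(\bar x')(x_1-\bar x_1)\ge0,\qquad |\bar x'-\bar x|+|r_1(\bar x')|\le C|x_1-\bar x_1|.\tag{4.3}$$
This follows from $|\bar x'-\bar x|^2/K\le r_1(\bar x')(x_1-\bar x_1)$ and $|r_1(\bar x')|\le K|\bar x'-\bar x|$.

Third, we use the hole-filling argument [15]. If $T_l=\sum_{k\ge l}t_k^2$ and $b\ge0$, then
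$$T_{l+1}\le Ct_l^2+b\quad(p\le l<p')\qquad\Longrightarrow\qquad T_{p'}\le\theta^{p'-p}T_p+b,\tag{4.4}$$
because $(1+C)(T_{l+1}-b)\le C(T_l-b)$.

The *wave* at $x$ is the list of displacements $s_1,\dots,s_m$ that would result from reflecting at $1,2,\dots,m$ in turn. It satisfies
$$|r_l(x)|\le C(|s_l|+|s_{l-1}|),\qquad s_0=0.\tag{4.5}$$
The *echo from $k$* consists of the reflections at $1,2,\dots,k,\dots,2,1$.

**Lemma 4.1.**

(a) *If $s_k>0$, the net displacement $\eta$ of the echo from $k$ satisfies $\eta_l\ge K^{-2m}s_k$ for $1\le l\le k$.*

(b) *Let a sequence of reflections lead from $x$ to $x+w$, and let $V_l$ be the total variation of coordinate $l$ along the way. Then, for $1\le l<m$,*
$$\sum_{k\le l}\Big(r_k(x)w_k+\frac{w_k^2}{2K}\Big)\le KV_lV_{l+1}.\tag{4.6}$$
*The same bound holds for the sum over $k>l$.*

*Proof.* (a) Fix $l<k$. At both reflections at $l$, the left neighbor, if there is one, has the value $x_{l-1}+s_{l-1}$. Let $\mu(t,z)$ be the mean of $r_l$ as coordinate $l$ runs from $x_l+s_l$ to $t$, with that left neighbor and with right neighbor $z$. The two reflections give
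$$\mu(x_l,x_{l+1})=0=\mu(x_l+\eta_l,\,x_{l+1}+\eta_{l+1}).$$
Since $0<\mu_t\le K/2$ and $\mu_z\le-1/K$, we have $\eta_l\ge2K^{-2}\eta_{l+1}$ whenever $\eta_{l+1}>0$. Start from $\eta_k=s_k$.

(b) Evaluate $H$ with the coordinates $k\le l$ at their current values and the others at their initial values. This quantity changes only under a reflection at $l$. If that reflection has displacement $s$, the change is at most $K|s|V_{l+1}$. The total change is thus at most $KV_lV_{l+1}$, and uniform convexity bounds it below by the left side of (4.6). The other assertion is the mirror image. ∎

The next lemma concentrates the energy at one end of a chain.

**Lemma 4.2.** *From any initial point, at most $C^m$ reflections lead to a point with*
$$|x_l-\bar x_l|\le C\theta^l\alpha\qquad(1\le l\le m).$$

*Proof.* Assume $\alpha>0$ and put $\tau=2^{-m}\alpha$. Call a point *settled* if $r_l\le\tau$ for all $l\ge2$. We can settle any point by reflecting repeatedly at sites $l\ge2$ with $r_l>\tau$. Each such step lowers a coordinate by at least $2\tau/K$, so at most $Cm2^m$ are needed. They do not change $x_1$.

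Settle the point. If its wave has some $s_k\ge\tau$, perform the echo from $k$ and begin again. Each echo raises $x_1$ by at least $K^{-2m}\tau$. By (4.1), the procedure stops within $C^m$ reflections.

The final point is settled and has $s_k<\tau$ for all $k$. For $k\ge2$, either $r_k$ and $s_k$ are both nonpositive, or one of them lies in $(0,\tau]$. Hence $r_ks_k\ge-C\tau\alpha$. Lemma 4.1(b), applied to the wave, now gives
$$\sum_{k>l}s_k^2\le Cs_l^2+Cm\tau\alpha\qquad(1\le l<m).\tag{4.7}$$
By (4.4), $|s_l|\le C\theta^l\alpha$. The lemma follows from (4.5) and (4.2). ∎

We call this procedure *pumping* toward site $1$. Once the energy has been pumped to the far end, echoes return it in very small amounts.

**Lemma 4.3.** *There is a constant $c_0\in(0,1]$ such that, if $|v-\bar x_1|\le c_0\alpha$, at most $C^m$ reflections lead to a point with $|x_1-v|\le C\theta^m\alpha$.*

*Proof.* We may assume that $\alpha>0$ and that $m$ is large. Write $\epsilon$ for any number of the form $C\theta^m$, and keep $\tau=2^{-m}\alpha$. By symmetry assume $v\ge\bar x_1$.

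First pump toward $m$, so that $|x_1-\bar x_1|\le\epsilon\alpha$. As long as $x_1<v$, repeat the following three operations. We shall show that each repetition raises $x_1$ by an amount between $K^{-2m}\tau$ and $\epsilon\alpha$, which proves the lemma.

*First, freeze $x_1$ and pump the remaining chain toward $m$.* With $\bar x'$ as in (4.3), we get $|x_l-\bar x'_l|\le C\theta^{m-l}\alpha$. Thus $|r_l|\le\epsilon\alpha$ for $2\le l\le3m/4$.

*Second, settle the point.* Its displacement $w$ has $w_1=0$ and $V_l=|w_l|$. By (4.6),
$$\sum_{k\le l}w_k^2\le Cw_{l+1}^2+\epsilon\alpha^2\qquad(l\le3m/4).$$
The mirror image of (4.4) gives $|w_l|\le\epsilon\alpha$ for $l\le2m/3$. Since $\bar x_1-\epsilon\alpha\le x_1<v$, it follows from (4.3) that the settled point satisfies
$$-\epsilon\alpha\le r_1\le(Cc_0+\epsilon)\alpha,\qquad |r_l|\le\epsilon\alpha\quad(2\le l\le m/2).\tag{4.8}$$

Its wave has some $s_k\ge\tau$. Otherwise (4.7) would hold, and the case $l=1$, with (4.5), would give
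$$|r|\le C|r_1|+\epsilon\alpha\le(Cc_0+\epsilon)\alpha.$$
For small $c_0$ and large $m$ this contradicts the bound $|r|\ge\alpha/K^2$ from (4.1).

*Third, perform the echo from such a $k$.* Its displacement satisfies $\eta\ge0$ and $\eta_1\ge K^{-2m}\tau$.

To bound $\eta_1$ above, first apply Lemma 4.1(b) to the wave stopped at $m'=\lfloor m/2\rfloor$. By (4.8),
$$\sum_{l<j\le m'}s_j^2\le Cs_l^2+\epsilon\alpha^2\qquad(1\le l<m').$$
Hence $|s_l|\le\epsilon\alpha$ for $m/4\le l\le m'$.

Now apply (4.6) to the echo, for which $V_l\le2|s_l|+\eta_l$. Since $\eta\ge0$, (4.8) gives $r_j\eta_j\ge-\epsilon\alpha^2$ for all $j\le m'$, including $j=1$. Therefore
$$\sum_{j\le l}\eta_j^2\le C\eta_{l+1}^2+\epsilon\alpha^2\qquad(m/4\le l<m').$$
The mirror image of (4.4) yields $\eta_1\le\epsilon\alpha$. ∎

The cost in Lemma 4.3 is a power of the reciprocal of the relative error. We need errors that are very small compared with the available amplitude. We obtain them by lowering the amplitude near site $1$ in stages.

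**Lemma 4.4.** *There is a constant $C_1$ with the following property. Let $H$ be a chain with $M=\ell(2q+4)$ sites, where $q$ and $\ell$ are positive integers and $\ell\ge C_1\log M$. Let $x,z\in\mathbb R^M$ and $\rho>0$ satisfy*
$$|r(z)|\le\rho,\qquad C_1M\rho\le|x-z|\le2^q\rho.$$
*Then at most $qMC^\ell$ reflections lead from $x$ to a point with $|x_1-z_1|\le\rho/(2M)$.*

*Proof.* Translate so that $z=0$, and read coordinates outside $[1,M]$ as zero. A *window* is an interval $(t,t+2\ell]$. By (4.2), the minimizer $\bar x$ on a window, with the other coordinates frozen, satisfies
$$|\bar x_l|\le C\big(\rho+\theta^{l-t}|x_t|+\theta^{t+2\ell-l}|x_{t+2\ell+1}|\big).\tag{4.9}$$
On any interval, the norm of the minimizer is at most $C$ times the sum of $\rho$ and the absolute values of the two adjacent coordinates.

Consider an interval $(p,p']$ whose length is a multiple of $\ell$ and at least $2\ell$. Let $b\ge\rho$ bound $|x_{[p,p'+1]}|$. Under reflections in $(p,p']$ this norm remains at most $Cb$. To *sweep* the interval, pump toward the right end in the windows with $t=p,p+\ell,\dots,p'-2\ell$, in that order.

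After one window has been pumped, Lemma 4.2 and (4.9) give
$$|x_l|\le C\big(\rho+\theta^\ell b+\theta^{l-t}|x_t|\big)\qquad(t<l\le t+\ell).$$
These coordinates are not touched again. In particular $|x_{t+\ell}|\le C(\rho+\theta^\ell b)$. So at the end of the sweep
$$|x_{(p,p'-\ell]}|\le C_2|x_p|+C\sqrt M(\rho+\theta^\ell b)\tag{4.10}$$
for a constant $C_2$.

Put $C_3=\max(8K^2,\,4+3C_2)$. Choose $C_4$ large and then $C_1$ large. Consider the conditions
$$|x_{[1,\ell]}|\ge b,\qquad |x_{[1,p]}|\le C_3b,\qquad b\ge C_4M\rho .\tag{4.11}$$

Let $a$ be the initial value of $|x|$, and sweep the whole chain from right to left. Its minimizer has norm at most $K\rho$, so (4.1) gives $a/(2K)\le|x|\le2Ka$. By the mirror image of (4.10), $|x_{(\ell,M]}|\le a/(4K)$. Thus (4.11) holds with $b=a/(4K)$ and $p=M$.

Suppose now that (4.11) holds with $p\ge2\ell+2$. By (4.9), the minimizer on the window $[1,2\ell]$ has $|\bar x_{[1,\ell]}|\le c_0b/4$. The distance to this minimizer therefore lies between $b/2$ and $Cb$. Lemma 4.3 lets us bring $x_1$ within $C\theta^\ell b$ of any $v$ with $|v|\le c_0b/4$. Put $b'=c_0b/8$.

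If $b'<C_4M\rho$, take $v=0$. Then $|x_1|\le C\theta^\ell M\rho\le\rho/(2M)$, and we are done.

Otherwise take $v=2b'$, so that $b'\le x_1\le3b'$ and $|x_{[1,p]}|\le Cb$. Sweep $(1,p']$, where $p'$ is the largest integer less than $p$ that is congruent to $1$ modulo $\ell$. By (4.10),
$$|x_{[1,p-2\ell]}|\le3(1+C_2)b'+C\sqrt M(\rho+\theta^\ell b)\le C_3b'.$$
So (4.11) holds with $b'$ and $p-2\ell$ in place of $b$ and $p$.

Each such stage divides $b$ by at least $8$. There are thus at most $q$ of them, and $p$ never falls below $4\ell$. Each stage costs at most $MC^\ell$ reflections. ∎

**5. Moving stored energy.** In this section and the next, $d\ge2$ and $n$ is sufficiently large in terms of $d$ and $\kappa$. The letter $P$ denotes a quantity of the form $(\log n)^C$. Replacing $G(u)$ by $\lambda^{-2}G(\lambda u)$ preserves (2.1)–(2.3), so we may assume $E(u^0)=1$. Reflections keep $E(u)=1$. Set
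$$\delta=n^{-d-2},\qquad q=\lceil(d+3)\log_2n\rceil,\qquad \ell=\lceil2C_1\log q\rceil,\qquad M=\ell(2q+4).$$
Then $\ell\ge C_1\log M$, and an application of Lemma 4.4 costs at most $P$ reflections.

A path in $\Omega$ is *increasing* if each step adds $1$ to one coordinate. The restriction of $G$ to such a path is a chain. Indeed, (2.2) makes its Hessian tridiagonal, and (2.3) gives the signs. The corresponding submatrix of $A_0$ has spectrum in $[2d-2,2d+2]$, and $2d-2>0$.

A *track* $Z$ is an increasing path with $M-1$ sites. A *move* extends it at either end to an increasing path $Z^+$ with $M$ sites, and then drops the site at the other end. During a move we may apply Lemma 4.4 on $Z^+$, with the dropped site numbered $1$.

Our targets $z$ will agree with $u$ off $Z^+$ and satisfy $G(z)\le G(u)$, and we shall always take $\rho\ge\delta$. Then $|u-z|\le C\le2^q\rho$, so the upper restriction in Lemma 4.4 holds automatically.

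A track containing $i$ can be brought in $CM$ moves to contain any site $i'$ with $|i-i'|_\infty\le1$. To see this, assume by symmetry that $\nu(i')\le d(n+1)/2$. Advance the upper end until it dominates $i'$ coordinatewise, and then advance $M$ more steps. There is room because $n$ is large. The lower end now dominates $i'$, and can be extended backward to it.

Call $i_0,\dots,i_T\in\Omega$ a *walk* if $|i_t-i_{t-1}|_\infty\le1$ for all $t$. We have shown that a track containing $i_0$ can follow the walk in $CMT$ moves, staying within distance $CM$ of its current site.

Let $y(u,Z)$ minimize $G$ over the coordinates in $Z$, with the others equal to those of $u$. The *stored energy* is
$$B(u,Z)=G(u)-G(y(u,Z))\in[0,1].$$
The next two lemmas give two ways to increase it. In both, $y$ and $B$ refer to the initial pair $(u,Z)$.

**Lemma 5.1.** *At most $NP$ reflections lead to a pair with stored energy*
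$$B'\ge B+|r(y)|^2/P-Pn^{-6}.$$

*Proof.* Follow a walk that goes directly from a site of $Z$ to a corner of $\Omega$, and then visits every site once. At move $t$ let
$$y^t=y(u^t,Z_t),\qquad z^t=y(u^t,Z_t^+).$$
Put $\delta'=C_1M\delta$. If $|u^t-z^t|\ge\delta'$, apply Lemma 4.4 with target $z^t$ and $\rho=\delta$. Otherwise make no reflections. In both cases the dropped coordinate ends within $\delta'$ of its value in $z^t$.

By (4.3), $|y^{t+1}-z^t|\le C\delta'$ and $G(y^{t+1})\le G(z^t)+C\delta'^2$. Also $G(y^t)-G(z^t)\ge c|y^t-z^t|^2$. There are at most $CMN$ moves, and $N\delta^2\le n^{-6}$. Hence
$$B'-B\ge c\sum_t|y^t-z^t|^2-Pn^{-6}.\tag{5.1}$$

Each site $i$ lies in some $Z_t^+$, and then $r_i(z^t)=0$. Thus
$$|r_i(y)|\le C\sum_t{}'\big(|y^t-z^t|+\delta'\big),$$
where the sum is over the moves with $Z_t^+$ within distance $1$ of $i$. There are at most $CM^{d+1}$ such moves for each site, and at most $3^dM$ such sites for each move. The Cauchy–Schwarz inequality gives
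$$|r(y)|^2\le P\sum_t|y^t-z^t|^2+Pn^{-6}.$$
Combine this with (5.1). ∎

When the residual is small, the stored energy lets us follow a sequence of point changes that is not itself monotone. Put
$$\beta=M^{-2d-9}.$$

**Lemma 5.2.** *Suppose $B\ge n^{-3}$. Let $i_0\in Z,i_1,\dots,i_T$ be a walk. Let $y=y^0,y^1,\dots,y^T$ be vectors such that $y^t-y^{t-1}$ is supported at $i_t$ and*
$$G(y^t)\le G(y)+B/2,\qquad |r(y^t)|^2\le\beta B\qquad(0\le t\le T).\tag{5.2}$$
*Then at most $TP$ reflections lead to a pair with stored energy*
$$B'\ge B+G(y)-G(y^T)-CM^d\beta B.$$

*Proof.* Define tolerances
$$e^t_j=\max\Big(\delta,\ \max_i\,2^{-|i-j|_\infty/M}|r_i(y^t)|\Big).$$
Let $e$ be $e^t$ or, if $t\ge1$, one of the vectors $e^{t,k}=\max(e^t,2^{-k}e^{t-1})$ with $k\ge0$. Then
$$\max(\delta,|r_j(y^t)|)\le e_j\le1,\qquad e_i\le2^{|i-j|_\infty/M}e_j,\qquad |e|^2\le CM^d\beta B.\tag{5.3}$$
For the last inequality, bound the maxima by sums and use $N\delta^2\le\beta B$.

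*Claim. If $|u_i-y^t_i|\le e_i$ for all $i$ off the track, any move can be made with at most $P$ reflections so that the dropped site $j$ has $|u_j-y^t_j|\le e_j/2$.*

Let $z$ equal $y^t$ on $Z^+$ and $u$ elsewhere. By (5.3),
$$G(z)\le G(y^t)+C|e|^2\le G(y^t)+CM^d\beta B.\tag{5.4}$$
Hence $G(z)\le G(u)-B/4$.

All sites coupled to $Z^+$ are within distance $M$ of $j$. Therefore
$$|r_{Z^+}(z)|\le C\sqrt M\,e_j\le\rho,\qquad\text{where }\rho=Me_j.$$
By (5.3), $\rho^2\le CB/M^3$. Since
$$B/4\le G(u)-G(z)\le\rho|u-z|+K|u-z|^2/2,$$
we get $|u-z|\ge c\sqrt B\ge C_1M\rho$. Lemma 4.4 applies and gives an error of at most $\rho/(2M)=e_j/2$. This proves the claim.

We now maintain the following property: the track contains $i_t$, and $|u_j-y^t_j|\le e^t_j$ for all $j$ off the track. It holds for $t=0$.

Suppose it holds for $t-1$. Use the claim, with $y^{t-1}$ and $e^{t-1}$, to bring the track onto $i_t$. Off the track we then have $y^t=y^{t-1}$, so $|u_j-y_j^t|\le e_j^{t,0}$ there.

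Let $D$ be the set of sites within distance $qM+1$ of $i_t$. The residuals of $y^{t-1}$ and $y^t$ differ only within distance $1$ of $i_t$, and $2^{-q}\le\delta$. Hence $e^{t-1}=e^t$ outside $D$.

Suppose the tolerance $e^{t,k}$ holds. Follow a walk of length at most $P$ that starts and ends at $i_t$ and visits all of $D$, using the claim at every move. Afterward each site of $D$ is on the track or has been dropped. Every dropped site has error at most $e_j^{t,k}/2\le e_j^{t,k+1}$. So the tolerance $e^{t,k+1}$ holds. After $q$ such passes we reach $e^{t,q}=e^t$, at a total cost of $P$ reflections.

Finally let $z$ equal $y^T$ on the last track and $u$ elsewhere. Then (5.4) holds with $t=T$, and $B'\ge G(u)-G(z)$. This gives the stated bound. ∎

**6. Convergence.** It remains to carry out a global correction one point at a time, without a large rise of $G$ along the way.

**Lemma 6.1.** *Given $v\in\mathbb R^\Omega$ and $i_0\in\Omega$, there are a walk $i_0,\dots,i_T$ with $T\le CN$ and vectors $0=v^0,\dots,v^T=v$ such that $v^t-v^{t-1}$ is supported at $i_t$ and*
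$$\|v^t\|\le C(\log n)^3\|v\|.$$

*Proof.* Let $m=\lceil\log_2(n+1)\rceil$. Form a tree of cubes of depth $m$ with root $[0,2^m]^d$. A cube of depth $k$ and side $L_k$ has as children its $2^d$ corner cubes of side $L_{k+1}=(1+1/m)L_k/2$. Thus
$$2^{m-k}\le L_k\le3\cdot2^{m-k}.$$

The children overlap in strips of width $L_k/m$. Products of linear ramps across these strips form a partition of unity on the parent. Put $\psi=1$ for the root. For a child $Q$, let $\psi_Q$ be its partition function times the function $\psi$ of its parent.

Then $0\le\psi_Q\le1$, the function $\psi_Q$ vanishes outside $Q$, and it is the sum of the functions of its children. At depth $k$ its Lipschitz constant is at most $C\sum_{j<k}m/L_j\le Cm/L_k$.

For a cube $Q$ of depth $k$ we have
$$|v_Q|\le CmL_k\|v\|.\tag{6.1}$$
To see this, double $Q$ about its center $k$ times. By Poincaré's inequality and $d\ge2$, the means of $v$ on successive cubes differ by at most $CL_k^{1-d/2}\|v\|$. The last mean satisfies the same bound, because $|v|\le Cn\|v\|$. Adding these bounds and applying Poincaré's inequality on $Q$ gives (6.1).

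The product rule for differences now yields
$$\|\psi_Qv\|\le\|v\|+\frac{Cm}{L_k}|v_Q|\le Cm^2\|v\|.$$

Visit the leaves in depth-first order, skipping those that contain no site of $\Omega$. At a leaf $Q$, add $\psi_Qv$ one coordinate at a time. There are at most $4^d$ such coordinates.

Every partial sum consists of at most $2^dm$ complete terms $\psi_Qv$, of various depths, and part of one leaf. Its norm is therefore at most $Cm^3\|v\|$. The walk joining the successive sites has length at most
$$Cn+C\sum_{k\le m}2^{dk}L_k\le CN.\qquad∎$$

*Proof of Theorem 3.1.* It suffices to reduce $E$ by the factor $3/4$ in $CN(\log n)^C$ steps and then to repeat. For bounded $n$, minimization at a site of largest residual does this. For large $n$, normalize as in Section 5 and choose any track.

We have $E(y)=1-B$, and (2.1) gives $|r(y)|^2\ge cn^{-2}(1-B)$. One application of Lemma 5.1 therefore makes $B\ge n^{-3}$.

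We next show that, whenever $n^{-3}\le B\le\frac12$, at most $NP$ reflections give
$$B'\ge(1+1/P)B.\tag{6.2}$$
If $|r(y)|^2>\beta B/4$, this follows from Lemma 5.1.

Otherwise put
$$v=-A_0^{-1}r(y),\qquad\lambda=M^{-d-8}B.$$
By (2.1), $(2/\kappa)E(y)\le\|v\|^2\le2\kappa E(y)$, so $c\le\|v\|\le C$. Take the vectors $v^t$ of Lemma 6.1, starting from a site of the track, and let $y^t=y+\lambda v^t$.

Since $M\ge\log n$, we have $\|v^t\|\le CM^3$. Using (2.1) again,
$$G(y^t)-G(y)\le C\lambda M^3+C\lambda^2M^6\le B/2,$$
$$|r(y^t)|^2\le2|r(y)|^2+C\lambda^2M^6\le\beta B.$$
Thus (5.2) holds. Moreover,
$$G(y)-G(y^T)\ge(\lambda-\kappa\lambda^2/2)\|v\|^2\ge c\lambda.$$
Lemma 5.2 gives
$$B'\ge B+cM^{-d-8}B-CM^{-d-9}B,$$
which proves (6.2) for large $n$.

After at most $P$ applications of (6.2) we have $B\ge\frac12$. So far only reflections have been used, at most $NP$ in all.

Now keep the track fixed, and minimize repeatedly at its site of largest residual. Since $G$ is a chain on the track, each step multiplies the stored energy by at most $1-c/M$. After $CM$ steps at least half of it has been removed, and $E\le\frac34$. ∎

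**7. Lower bounds.** For point steps, the condition on the parameters in [12, (4.10)] implies
$$0<\omega_p\le\frac{2\,a_{ii}(u^p)}{\max a_{ii}},\qquad i=i_p.\tag{7.1}$$
The maximum is taken along the $i$-th coordinate line through $u^p$, over the points within distance $2|r_i(u^p)|/a_{ii}(u^p)$ of $u^p$.

**Theorem 7.1.** *Let $u^0_i=\prod_k\sin(\pi i_k/(n+1))$. Consider any process (3.1), with arbitrary and possibly adaptive ordering, for which $E(u^T)\le E(u^0)/8$.*

(a) *If $G(u)=\frac12\|u\|^2$, then $T\ge cN$.*

(b) *If, in addition, $d=1$ and the process is monotone, then $T\ge cN^2$.*

(c) *For each $d$ and $n$ there is a function $G$ satisfying (2.1)–(2.3) with $\kappa=2$ for which (7.1) forces $T\ge cNn^2$.*

*Proof.* In all three cases we shall have $\frac12\|u\|^2\le G(u)\le\|u\|^2$, so $u^*=0$. The vector $u^0$ is an eigenvector for the least eigenvalue of $A_0$. Hence
$$|u^0|^2\ge cN,\qquad G(u^0)\le CNn^{-2},\qquad |u^T|\le|u^0|/2.$$
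Since $0\le u^0_i\le1$, at least $cN$ coordinates must change. This proves (a). If $s_p$ denotes the displacement at step $p$, we also get
$$\sum_p|s_p|\ge(u^0-u^T,u^0)\ge cN.\tag{7.2}$$

For (b), a monotone step replaces two adjacent differences by numbers with the same sum and no greater sum of squares. The new differences lie between the old ones. So all differences, and all $|s_p|$, remain at most $C/n$. Apply (7.2).

For (c), take (2.4) with $g_i=0$ and $f_{ij}=f$, where $f(0)=f'(0)=0$ and $f''=1+\chi$. Choose $\chi\ge0$ even and continuous, with period $n^{-2}$, maximum $1$, and mean at most $1/(16d)$. By Taylor's formula, a step satisfying (7.1) does not increase $G$.

Suppose a step has $|s|\ge n^{-2}$. The interval in (7.1) then contains a full period, so $\max a_{ii}\ge2d+1$. Consequently $|r_i|\ge(d+\frac12)|s|$. The integral of $\chi$ over an interval of length $|s|$ is at most $|s|/(8d)$. Thus $G$ decreases by at least
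$$|r_i||s|-ds^2-s^2/4\ge s^2/4.$$
Treating the smaller steps separately, we obtain
$$\sum_p|s_p|\le Tn^{-2}+\big(4T\,G(u^0)\big)^{1/2}.$$
With (7.2), this gives $T\ge cNn^2$. ∎

**8. Remarks.** i) The proof shows that, for large $n$, reflections alone can store half of $E(u^0)$ on $O(\log n\log\log n)$ sites. Only that many minimizations are needed for each reduction by the factor $3/4$.

ii) The process of Theorem 3.1 can be made strictly decreasing. Apply the theorem with $\varepsilon/2$, delete the steps that do nothing, and shorten each reflection by a sufficiently small fraction. The final point depends continuously on that fraction. Inserting a Gauss–Seidel sweep after each reduction gives an infinite process that is freely ordered in the sense of [12].

iii) By Theorem 7.1(c), the order $Nn^2$ given by [12, Theorem 6.1] is the best possible for this class under (7.1). The gain in Theorem 3.1 therefore requires overrelaxation beyond that range. Our reflections go all the way to the opposite side of the level set.

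iv) The construction uses $u^*$ only through the number $E(u^0)$. Its other decisions depend on residuals, on minimizations along a track, and on one Poisson solve for each use of Lemma 5.2.

v) The Plateau problem is not covered, because it violates (2.1) at large gradients and our tracks create large gradients. Condition (2.3) enters through Lemma 4.1(a), and we do not know whether it can be removed.
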